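\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}

\title{Smoothed Analysis for Randomized Game Tree Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali Khan and Neininger found an input on which Snir's randomized algorithm for the complete binary AND/OR tree with $n=2^{2k}$ leaves has stochastically maximal cost, of order $n^{0.753\ldots}$, and derived a limit law for this cost. We ask what remains of the worst case when each leaf is flipped independently with probability $\eps\le 1/2$. For fixed $\eps>0$ the expected cost of their input drops to order $\sqrt n$. Nevertheless, for each fixed $\eps<\eps_c=(3-\sqrt5)/2$ there are inputs, asymptotically worst in stochastic order, whose cost has the original limit law scaled by a factor $\theta(\eps)>0$. We find the power laws of $\theta$ at $0$ and at $\eps_c$. We also determine the largest expected cost up to constant factors, uniformly in $n$ and $\eps$. Its order is $n^{0.694\ldots}$ at $\eps_c$ and $\sqrt n$ for fixed $\eps>\eps_c$. At no fixed noise level does another zero-error algorithm have a smaller exponent.
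\end{abstract}

\section{Introduction}
This note is about the stability of the worst case of the game tree evaluation algorithm of Snir (1985). Consider a complete binary tree with $n=2^{2k}$ leaves, $k\ge1$, whose levels carry the operations $\wedge$ and $\vee$ in turn, starting with $\wedge$ at the root. An input $v\in\{0,1\}^n$ assigns values to the leaves. To evaluate a node, the algorithm evaluates a uniformly chosen child recursively, and turns to the other child only if the value of the node is still open. The cost $C(v)$ is the number of leaves read.

Saks and Wigderson (1986) showed that $\max_v \E C(v)$ has order $n^\alpha$, where
\[
\alpha=\log_2\lambda\doteq0.754,\qquad \lambda=\frac{1+\sqrt{33}}4,
\]
and that no zero-error algorithm achieves a smaller order. Karp and Zhang (1995) obtained subgaussian tail bounds. Ali Khan and Neininger (2004) gave an input $v^\star$ with $C(v)\preceq C(v^\star)$ for all $v$, where $\preceq$ is the stochastic order. It arises from the word $1$ by $k$ applications of the substitution $0\mapsto0001$, $1\mapsto0101$. They proved that $C(v^\star)/n^\alpha$ converges in distribution to a nondegenerate limit, which we call $C^\star$.

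The input $v^\star$ is finely tuned: it has $\sqrt n$ leaves each of which alone can change the value of the root. One may therefore ask whether a stochastic worst case, and the law of $C^\star$, can still be seen when the input is subject to noise. For $0\le\eps\le1/2$ let $C_\eps(v)$ be the cost of the algorithm on the input obtained by flipping each entry of $v$ independently with probability $\eps$. The flips are made once, before the algorithm starts, and the perturbed tree is evaluated exactly. Then
\[
S_n(\eps)=\max_{v\in\{0,1\}^n}\E C_\eps(v)
\]
is a smoothed cost in the sense of Spielman and Teng (2004).

The closest earlier results concern i.i.d.\ leaves, which correspond to constant $v$. Pearl (1980) showed that the expected cost then has exponent $1/2$, except at one critical leaf probability, where the exponent is
\[
\alpha_c=\log_2\varphi\doteq0.694,\qquad \varphi=\frac{1+\sqrt5}2 .
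\]
Tarsi (1983) proved that depth-first evaluation is optimal in that model. Suzuki and Niida (2015) and Suzuki (2017) showed that, among independent leaves, i.i.d.\ ones are hardest if the algorithm may be tailored to the distribution. In our problem the algorithm does not know $v$. Larsson and Babichenko (2019) studied the opposite order of moves, namely the effect of adversarial flips on the value of a random game. We know of no earlier analysis of $S_n(\eps)$ for $0<\eps<1/2$.

Our main result is that the worst case input is unstable while the worst case law is stable. Any fixed $\eps>0$ makes $v^\star$ as easy, up to a constant factor, as the best case (Theorem~\ref{t-fragile}). However, for fixed $\eps$ below
\[
\eps_c=\frac{3-\sqrt5}2\doteq0.382
\]
other inputs take its place. They are asymptotically maximal in stochastic order, and their normalized cost tends to $\theta(\eps)C^\star$ with a constant $\theta(\eps)>0$ (Theorems~\ref{t-theta} and~\ref{t-law}). Thus flipping 38\% of the leaves does not lower the order of the worst case, not even by a logarithmic factor. At $\eps_c$ the exponent jumps to $\alpha_c$, and beyond $\eps_c$ it is $1/2$ (Theorem~\ref{t-phase}).

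Section 2 describes inputs that withstand the noise, and section 3 states the results. Sections 4 and 5 develop the two recursions on which the analysis rests, one for the expected cost and one for the values of the nodes. The proofs are in section 6. Section 7 gives lower bounds for arbitrary zero-error algorithms.

\section{Hard inputs under noise}
We first remove the distinction between the two operations. If the values of all nodes at even height are complemented, leaves having height $0$, then every internal node becomes a NAND gate: its value is $0$ if and only if both children have value $1$. This affects neither the noise nor the cost. From now on we use this form and admit any height $h\ge0$. The letter $n$ always stands for $2^h$ with $h=2k$.

Following Saks and Wigderson, an input is \emph{reluctant} if no node has two children of value $0$. Up to automorphisms of the tree there is one reluctant input for each height and root value, and $v^\star$ is the one with root value $0$.

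A \emph{certificate} of a node $y$ is a subtree that contains $y$, both children of each of its internal $0$-nodes, and one $0$-child of each of its internal $1$-nodes. If $y$ has value $t$, a certificate has $\sigma_{i,t}$ nodes at distance $i$ below $y$, where
\[
\sigma_{i,0}=2^{\lceil i/2\rceil},\qquad \sigma_{i,1}=2^{\lfloor i/2\rfloor}.
\]
As long as these nodes keep their values, so does $y$.

We call an input \emph{$\delta$-reliable for $t$} if after the perturbation its root has value $t$ with probability at least $1-\delta$. The two constant inputs of a given height have different root values, and their reliability always refers to these values. For $\eps<\eps_c$ they become very reliable as the height grows. This is the amplification phenomenon of Moore and Shannon (1956) and Valiant (1984). But they are also cheap to evaluate, so putting a tall constant input below every leaf of a reluctant tree loses an unbounded factor in cost. We use them only inside large certificates. A certificate of height $i$ has about $2^{i/2}$ leaves, whereas the algorithm reads about $\lambda^i$ leaves below its top node. Since $\lambda>\sqrt2$, the losses will be summable over $i$.

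The construction has as parameters a number $0<\delta<1$, an integer $H\ge2$, and two inputs $w^0,w^1$ of a common height $b\ge0$. Let $T$ be a reluctant tree of height $H$ with root value $0$. We refer to the values in $T$ as \emph{nominal} values and to the heights in $T$ as \emph{levels}. Removing all edges that join two $1$-nodes splits $T$ into \emph{components}, each of which is the certificate of its top node. The \emph{rank} of a component is the level of its top node. Put
\[
r=\min\{i\ge0:\lambda^i\delta\ge1\},\qquad \ell(i)=\lfloor (i-r)/2\rfloor\quad(i\ge r).
\]
An input $\hat v$ of height $b+H$ is obtained in three steps.
\begin{enumerate}
\item In every component of rank $i\ge r$, mark the nodes on level $\ell(i)$.
\item For each marked node without a marked proper ancestor, say on level $\ell$, replace its subtree by the constant input of height $b+\ell$ whose root value is the nominal value of that node.
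\item Replace each leaf of $T$ not affected by step 2 by $w^t$, where $t$ is its nominal value. These leaves are called \emph{kept}.
\end{enumerate}
The simplest case is $b=0$, $w^t=t$ and $\delta=\eps$, with $T$ the tree of $v^\star$. Then $\hat v$ differs from $v^\star$ in a fraction $O(\sum_{i\ge r}2^{-(i-\ell(i))/2})=O(\eps^{1/(2\alpha)})$ of the entries.

\section{Results}
We write $A\lesssim B$ if $A\le KB$ with an absolute constant $K$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In particular, these constants depend on neither $n$ nor $\eps$. Put
\[
\gamma=1-\frac1{2\alpha}\doteq0.337,\quad
\nu_-=\frac{\alpha-\alpha_c}{1-\alpha_c}\doteq0.195,\quad
\nu_+=\frac{\alpha_c-1/2}{1-\alpha_c}\doteq0.635,
\]
and let
\[
M=\begin{bmatrix}0&2\\1&1/2\end{bmatrix},
\]
with rows and columns indexed by $0,1$. On a reluctant input, $M_{t,t'}$ is the expected number of visited children of value $t'$ of a visited node of value $t$. The input of section 2 nearly retains this growth under noise:

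\begin{pro}\label{p-hard}
Let $0\le\eps\le1/2$ and $0<\delta\le1/128$. Assume that $w^t$ is $\delta$-reliable for $t$, $t=0,1$, and that both constant inputs of height $b$ are $\delta$-reliable. Then, with an absolute constant $K_0$, for all $H\ge2$,
\[
\E C_\eps(\hat v)\ge(1-K_0\delta^\gamma)\sum_{t=0}^1(M^H)_{0,t}\,\E C_\eps(w^t).
\]
\end{pro}

The unmodified input $v^\star$ behaves quite differently. Note that $1-2\alpha\doteq-0.507$.

\begin{theo}\label{t-fragile}
For $0<\eps\le1/2$ we have
\[
\E C_\eps(v^\star)\asymp\min\{n^\alpha,\ \eps^{1-2\alpha}\sqrt n\}.
\]
\end{theo}

For the maximum over all inputs there are three regimes:

\begin{theo}\label{t-phase}
For $0\le\eps\le1/2$ we have
\[
S_n(\eps)\asymp
\begin{cases}
(\eps_c-\eps)^{\nu_-}\,n^\alpha, & \eps_c-\eps\ge n^{\alpha_c-1},\\[2pt]
n^{\alpha_c}, & |\eps-\eps_c|\le n^{\alpha_c-1},\\[2pt]
(\eps-\eps_c)^{-\nu_+}\sqrt n, & \eps-\eps_c\ge n^{\alpha_c-1}.
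\end{cases}
\]
\end{theo}

On the scale $n^\alpha$ the smoothed cost has a limit:

\begin{theo}\label{t-theta}
For each $0\le\eps\le1/2$ the limit
\[
\theta(\eps)=\lim_{k\to\infty}\frac{S_n(\eps)}{\E C(v^\star)}
\]
exists. The function $\theta$ is continuous and nonincreasing, it vanishes exactly on $[\eps_c,1/2]$, and
\[
1-\theta(\eps)\asymp\eps^\gamma,\qquad \theta(\eps)\asymp(\eps_c-\eps)^{\nu_-},\qquad 0\le\eps\le\eps_c .
\]
\end{theo}

Asymptotically, the factor $\theta(\eps)$ is the only effect of the noise on the worst case distribution:

\begin{theo}\label{t-law}
Fix $0\le\eps<\eps_c$ and let $k\to\infty$.

{\rm(a)} For every bounded, continuous and nondecreasing function $\psi$,
\[
\max_{v\in\{0,1\}^n}\E\psi\Big(\frac{C_\eps(v)}{n^\alpha}\Big)\longrightarrow\E\psi\big(\theta(\eps)C^\star\big).
\]

{\rm(b)} For any inputs $v_n\in\{0,1\}^n$ with $\E C_\eps(v_n)/S_n(\eps)\to1$,
\[
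\frac{C_\eps(v_n)}{n^\alpha}\longrightarrow\theta(\eps)\,C^\star
\]
in distribution and with all moments.
\end{theo}

Hence the inputs that maximize the mean are asymptotically worst for all $\psi$ at once.

\section{The recursion for the expected cost}
We use the following facts from Ali Khan and Neininger (2004), namely their Proposition 3.1 and Theorems 3.2, 3.4 and 3.6, the last with tail exponent $2$.
\begin{itemize}
\item[(A)] At even heights $C(v)\preceq C(v^\star)$ for all $v$. By conditioning, the same holds for random inputs that are independent of the algorithm's choices.
\item[(B)] The variables $C(v^\star)/n^\alpha$ converge in distribution to $C^\star$. They have bounded means and uniformly subgaussian tails, so each of their moments is bounded in $n$ and converges.
\end{itemize}

Let $m_{h,t}$ be the expected cost of the unperturbed reluctant input of height $h$ and root value $t$. Then $(m_{h,0},m_{h,1})^T=M^h(1,1)^T$. The matrix $M^2$ is positive and the Perron root of $M$ is $\lambda$. Thus $m_{h,t}\asymp\lambda^h$, and for $h\ge2$ all entries of $M^h$ are $\asymp\lambda^h$.

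Consider a perturbed input of height $h$ with root $o$, and let $L_j$ be the set of nodes at height $j$. We realize the algorithm by one fair coin for each internal node, which selects the child to be tried first. For a node $y$ let $p_y=1-q_y$ be the probability that $y$ has value $1$, and let $c_y$ be the expected cost of evaluating its subtree. The \emph{side nodes} of $y$ are the siblings of $y$ and of its ancestors. The probability that $y$ is visited is
\[
\pi(y)=\prod_{z\text{ side node of }y}\frac{1+p_z}2 ,
\]
and this event is independent of the leaves and coins in the subtree of $y$. Writing the indices $1,2$ for the children of $y$, we have
\begin{equation}\label{e-rec}
p_y=1-p_1p_2,\qquad c_y=\frac{1+p_2}2\,c_1+\frac{1+p_1}2\,c_2 ,
\end{equation}
and therefore
\begin{equation}\label{e-cost}
c_o=\sum_{y\in L_j}\pi(y)c_y,\qquad 0\le j\le h.
\end{equation}

For $y\in L_j$ we compare $c_y$ with $\bar m_y=q_ym_{j,0}+p_ym_{j,1}$, and we call $\Delta_y=\bar m_y-c_y$ the \emph{deficit} of $y$. Let $D_y=q_1q_2$ be the probability that both children of $y$ have value $0$. Then
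\[
\bar m_y=\frac{1+p_2}2\,\bar m_1+\frac{1+p_1}2\,\bar m_2+\frac12D_y\,m_{j-1,1},
\]
because both sides are affine in each of $p_1,p_2$ and agree on $\{0,1\}^2$. Iterating this identity and using (\ref{e-cost}) we get
\begin{equation}\label{e-def}
\bar m_o=\sum_{y\in L_j}\pi(y)\bar m_y+W_j,\qquad
\Delta_o=\sum_{y\in L_j}\pi(y)\Delta_y+W_j,
\end{equation}
where
\[
W_j=\frac12\sum_{i=j+1}^h\ \sum_{y\in L_i}\pi(y)D_y\,m_{i-1,1}\ \ge0 .
\]
Leaves have deficit $0$, so $\Delta_o=W_0$. Hence all deficits are nonnegative, and $c_y\lesssim\lambda^j$ on $L_j$. Apply this bound to the tree above $L_j$, and note that the visited nodes always contain a certificate of the root. This gives
\begin{equation}\label{e-visits}
2^{\lfloor(h-j)/2\rfloor}\le\sum_{y\in L_j}\pi(y)\lesssim\lambda^{h-j}.
\end{equation}

For an input $v$ let $\Delta(v)$ be the deficit of the root at $\eps=0$. Let $N(v)$ be the number of \emph{pivotal} leaves of $v$, that is, of leaves all of whose side nodes have value $1$. The next lemma says that an input with small deficit is sensitive to noise.

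\begin{lem}\label{l-weak}
Let $v$ have height $j$ and root value $t$.

{\rm(a)} We have $N(v)\ge\sigma_{j,t}-4\Delta(v)$.

{\rm(b)} If $\eps2^{j/2}\le1/16$, then the perturbed input satisfies
\[
c_o\ge\tfrac12\E C(v),\qquad \Delta_o\ge\tfrac12\Delta(v),\qquad p_oq_o\ge\tfrac18\eps N(v).
\]
\end{lem}

\pf{Proof} (a) We use induction on $j$, the case $j=0$ being clear, and apply (\ref{e-def}) to the children of the root. If their values are $(1,1)$, then $N=N_1+N_2$, $\Delta=\Delta_1+\Delta_2$ and $\sigma_{j,0}=2\sigma_{j-1,1}$. If they are $(0,1)$, then $N=N_1$, $\Delta\ge\Delta_1$ and $\sigma_{j,1}=\sigma_{j-1,0}$; the case $(1,0)$ is symmetric. If they are $(0,0)$, then $4\Delta\ge2m_{j-1,1}\ge2\sigma_{j-1,1}\ge\sigma_{j,1}$, and the assertion is trivial.

(b) By a union bound over the leaves of a certificate, a node at height $i$ changes its value with probability at most $\eps2^{\lceil i/2\rceil}$. Fix a node $y$. Its side nodes and children include at most two nodes of each height below $j$. So they all keep their values with probability at least
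\[
1-2\eps\sum_{i<j}2^{\lceil i/2\rceil}\ge1-8\eps2^{j/2}\ge\tfrac12 .
\]
Thus $\pi(y)$ and $\pi(y)D_y$ are at least half as large as they are without noise. The first two claims follow from $c_o=\sum_{y\in L_0}\pi(y)$ and $\Delta_o=W_0$.

By (\ref{e-rec}) we have $p_yq_y\ge p_2^2\,p_1q_1+p_1^2\,p_2q_2$. Iteration yields
\[
p_oq_o\ge\eps(1-\eps)\sum_{y\in L_0}\Big(\prod_{z\text{ side node of }y}p_z\Big)^2 ,
\]
and for each pivotal leaf of $v$ the product is at least $1/2$. \qed

\section{Pearl's recursion and the critical window}
For i.i.d.\ leaves the first equation in (\ref{e-rec}) is the iteration of $f(p)=1-p^2$ studied by Pearl (1980). Its fixed point in $[0,1]$ is
\[
\xi=\varphi-1=1/\varphi=1-\eps_c ,
\]
and we put $\mu=|f'(\xi)|=2\xi=2^{1-\alpha_c}$. Let $a_0=1-\eps$ and $a_{j+1}=f(a_j)$. For the all-one input we have $p_y=a_j$ on $L_j$. For an arbitrary input, (\ref{e-rec}) and induction give
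\begin{equation}\label{e-env}
p_y\le a_j\quad(y\in L_j,\ j\text{ even}),\qquad p_y\ge a_j\quad(y\in L_j,\ j\text{ odd}).
\end{equation}
Since
\begin{equation}\label{e-lin}
a_{j+1}-\xi=-(a_j-\xi)(a_j+\xi),
\end{equation}
the sign of $a_j-\xi$ is that of $(-1)^j(\eps_c-\eps)$. Put
\[
\eta_j=|a_j-\xi|,\qquad \tau=\inf\{j\ge0:\eta_j\ge1/10\}.
\]
Then $\eta_0=|\eps-\eps_c|$, and $\tau=\infty$ for $\eps=\eps_c$. The following estimates are of the kind used by Valiant (1984). We prove them because we need uniformity in $\eps$.

\begin{lem}\label{l-dyn}
{\rm(a)} We have $\sum_{j<\tau}\eta_j\le2$. If $\eps\ne\eps_c$, then $\mu^\tau\asymp|\eps-\eps_c|^{-1}$.

{\rm(b)} If $p_y\le\xi-1/10$ for all $y\in L_j$, or $p_y\ge\xi+1/10$ for all $y\in L_j$, then $\sum_{y\in L_j}\pi(y)\lesssim2^{(h-j)/2}$.

{\rm(c)} For each $\delta>0$ there is an integer $i_0=i_0(\delta)\ge0$ such that, for all $\eps<\eps_c$, both constant inputs of any height $b\ge\tau+i_0$ are $\delta$-reliable.
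\end{lem}

\pf{Proof} (a) Let $\eps\neq\eps_c$, since otherwise all $\eta_j$ vanish. For $j<\tau$, equation (\ref{e-lin}) shows that $\eta_{j+1}/\eta_j$ lies in $[\mu-\eta_j,\mu+\eta_j]\subset[1.1,1.4]$. Hence $\tau$ is finite, and a geometric series bounds the sum. Multiplying the ratios gives $\mu^\tau\eta_0\asymp\eta_\tau\asymp1$.

(b) The map $F(p)=f(f(p))=p^2(2-p^2)$ is increasing on $[0,1]$. It satisfies $F(p)<p$ on $(0,\xi)$ and $F(p)\le2p^2$. So its iterates obey
\begin{equation}\label{e-F}
F^{i}(p)\lesssim2^{-i},\qquad 0\le p\le\xi-1/10 .
\end{equation}
In the first case we thus have $p_y\lesssim2^{-i}$ on $L_{j+2i}$. The claim follows by multiplying the inequalities
\[
\sum_{y\in L_i}\pi(y)\le\Big(1+\max_{y\in L_i}p_y\Big)\sum_{y\in L_{i+1}}\pi(y),\qquad j\le i<h .
\]
If $j<h$, the second case reduces to the first at height $j+1$, since $f(\xi+1/10)\le\xi-1/10$. For $j=h$ there is nothing to prove.

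(c) The all-zero input has value $0$ at height $0$, with error probability $\eps\le\xi-1/10$. The all-one input has value $0$ at the odd height $j\in\{\tau,\tau+1\}$, with error probability $a_j\le\xi-1/10$. Now (\ref{e-F}) bounds the error at every second height from there on. At the next height the error is the square of this one. \qed

A single level can multiply the cost by more than $\varphi$, even for $\eps=\eps_c$. The one-sided bounds (\ref{e-env}) are enough to show that such gains do not accumulate below height $\tau$. Let $s_j=s_j(\eps)$ be the maximum of $\E C_\eps(v)$ over the inputs of height $j$.

\begin{lem}\label{l-crit}
For all integers $0\le j\le\tau$ we have $s_j\asymp\varphi^j$, and the all-one input attains this order.
\end{lem}

\pf{Proof} By Lemma~\ref{l-dyn}(a) the all-one input has expected cost
\[
\prod_{i<j}(1+a_i)\ge\varphi^j\prod_{i<j}(1-\eta_i)\gtrsim\varphi^j .
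\]
For the upper bound put $g_i(p)=1+(\xi-p)_+/2$ for even $i$, and $g_i(p)=1$ for odd $i$. We claim that two siblings at height $i$ satisfy
\begin{equation}\label{e-lyap}
\frac{1+p_2}2\,g_i(p_1)+\frac{1+p_1}2\,g_i(p_2)\le(1+\eta_i)\,\varphi\,g_{i+1}(1-p_1p_2).
\end{equation}

Let $i$ be even, and put $d_l=(\xi-p_l)_+$ for $l=1,2$. By (\ref{e-env}) we have $1+p_l\le\varphi-d_l+\eta_i\le(1+\eta_i)(\varphi-d_l)$. So the left side of (\ref{e-lyap}) is at most
\[
(1+\eta_i)\Big(\varphi-\frac{2-\varphi}4(d_1+d_2)-\frac{d_1d_2}2\Big)\le(1+\eta_i)\varphi .
\]

Let $i$ be odd, and put $x_l=p_l-\xi$. By (\ref{e-env}) we have $-\eta_i\le x_l\le1$, so $x_1x_2\ge-\eta_i$. Since $\xi-(1-p_1p_2)=\xi(x_1+x_2)+x_1x_2$, the positive part $d$ of this number satisfies $x_1+x_2\le\varphi(d+\eta_i)$. The left side of (\ref{e-lyap}) equals
\[
\varphi+\frac{x_1+x_2}2\le\varphi\Big(1+\frac{d+\eta_i}2\Big)\le(1+\eta_i)\,\varphi\Big(1+\frac d2\Big).
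\]
This proves (\ref{e-lyap}). By (\ref{e-rec}) and induction, $c_y\le g_j(p_y)\varphi^j\prod_{i<j}(1+\eta_i)$ on $L_j$. For $j\le\tau$ this is $\lesssim\varphi^j$. \qed

\section{Proofs}

\pf{Proof of Proposition \ref{p-hard}}
Let $e_\ell$ be the larger of the error probabilities of the two constant inputs of height $b+\ell$. In one step an error probability $e$ becomes $e^2$ if the unperturbed value is $0$, and at most $2e$ if it is $1$. The values alternate, so
\begin{equation}\label{e-amp}
e_{\ell+1}\le2e_\ell,\qquad e_{\ell+2}\le4e_\ell^2 .
\end{equation}
As $e_0\le\delta\le1/128$, induction gives $e_{\ell+2}\le e_\ell/16$, and hence $e_\ell\le8\delta4^{-\ell}$.

{\it Errors}: Call a node of $T$ \emph{alive} if it has no marked proper ancestor. We claim that, in the perturbation of $\hat v$, an alive node $y$ on level $i$ differs from its nominal value with probability at most
\[
\delta_i=32\,\delta\,2^{i/2}\,2^{-(i-r)_+}.
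\]
Let $i'\ge i$ be the rank of the component of $y$. The part of this component below $y$ is the certificate of $y$. If $i'<r$, the component has no marks. Then all leaves of the certificate are kept, and the error probability is at most $2^{\lceil i/2\rceil}\delta\le\delta_i$. If $i'\ge r$, then $i\ge\ell(i')$ because $y$ is alive. The nodes of the certificate on level $\ell(i')$ are alive and marked, so they carry constant inputs. The error probability is then at most
\[
2^{\lceil i/2\rceil}\cdot8\delta4^{-\ell(i')}\le2^{\lceil i/2\rceil}\cdot16\,\delta\,2^{-(i'-r)}\le\delta_i .
\]
This proves the claim. Put $\rho=\sqrt2/\lambda<1$. From $\lambda^r\asymp1/\delta$ we get
\[
\sum_{i\ge0}\delta_i\lesssim\delta2^{r/2}\asymp\rho^r\asymp\delta^\gamma .
\]
Let $\pi^\star$ denote the visiting probabilities in the unperturbed tree $T$. A kept leaf $y$ has one side node on each level below $H$, and all of them are alive. Therefore
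\begin{equation}\label{e-pi}
\pi(y)\ge\Big(1-\sum_{i\ge0}\delta_i\Big)\pi^\star(y).
\end{equation}

{\it Overwritten leaves}: By (\ref{e-visits}), the top nodes of the components of rank $i$ have total $\pi^\star$-weight $\lesssim\lambda^{H-i}$. Such a component has at most $2^{\lceil(i-\ell(i))/2\rceil}$ marked nodes, each of weight at most that of the top node. The leaves below a marked node $z$ have total weight $\lesssim\lambda^{\ell(i)}\pi^\star(z)$. Since $i-\ell(i)\ge r+(i-r)/2$, the leaves of $T$ that are not kept have total weight
\begin{equation}\label{e-lost}
\sum_{y\text{ not kept}}\pi^\star(y)\lesssim\lambda^H\sum_{i\ge r}\rho^{\,i-\ell(i)}\lesssim\lambda^H\rho^r\asymp\lambda^H\delta^\gamma .
\end{equation}

{\it Cost}: Write $t(y)$ for the nominal value of $y$, and put
\[
Z=\sum_{y\text{ leaf of }T}\pi^\star(y)\,\E C_\eps(w^{t(y)})=\sum_{t=0}^1(M^H)_{0,t}\,\E C_\eps(w^t).
\]
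As $H\ge2$, we have $Z\asymp\lambda^H\max_t\E C_\eps(w^t)$. By (\ref{e-cost}),
\[
\E C_\eps(\hat v)\ge\sum_{y\text{ kept}}\pi(y)\,\E C_\eps(w^{t(y)}).
\]
By (\ref{e-pi}) and (\ref{e-lost}) the right side is at least $Z-K_0\delta^\gamma Z$. \qed

\pf{Proof of Theorem \ref{t-fragile}}
In a perturbed reluctant input let $u_j$ and $u_j'$ be the error probabilities of nodes at height $j$ with unperturbed value $1$ and $0$, respectively. Then $u_0=u_0'=\eps$ and
\[
u_{j+1}=u_j'(1-u_j),\qquad u_{j+1}'=u_j(2-u_j).
\]
We have $1-u_{j+1}-u_{j+1}'=(1-u_j)(1-u_j-u_j')$. So $u_j'\le1-u_j$ for all $j$, and thus $p_y\le1-u_j$ on $L_j$.

Suppose that $u_j'\le u_j=u$. Then $u_{j+1}\le u(1-u)$, and hence
\begin{align*}
u_{j+2}&\ge u(2-u)(1-u+u^2)=u+u(1-u)^3,\\
u_{j+2}'&\le u(1-u)(2-u+u^2)=u+u(1-u)^3-u^3 .
\end{align*}
In particular $u_{j+2}'\le u_{j+2}$, so these inequalities hold for all even $j$. Let $J$ be the first even $j$ with $u_j\ge1/2$. For even $j<J$ we obtain
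\[
u_{j+2}\ge\tfrac98u_j,\qquad u_{j+2}\ge2u_j\big(1-\tfrac32u_j\big).
\]
By the first inequality $J$ is finite, and the sum of these $u_j$ is at most $9/2$. The factors $1-\frac32u_j$ are at least $1/4$, so their product is $\gtrsim1$. The second inequality now gives $1\ge u_J\gtrsim\eps2^{J/2}$.

If $h\ge J$, then $p_y\le1/2\le\xi-1/10$ on $L_J$. By (\ref{e-cost}) and Lemma~\ref{l-dyn}(b),
\[
\E C_\eps(v^\star)\lesssim2^{(h-J)/2}\lambda^J=\sqrt n\,(2^{J/2})^{2\alpha-1}\lesssim\eps^{1-2\alpha}\sqrt n .
\]
The bound $\E C_\eps(v^\star)\lesssim n^\alpha=\sqrt n\,(2^{h/2})^{2\alpha-1}$ holds always, and it also settles the case $h<J$.

For the lower bound we may assume $\eps\le1/16$, since the cost is at least $\sqrt n$. Take the largest $j\le h$ with $\eps2^{j/2}\le1/16$. All subtrees of $v^\star$ are reluctant, so Lemma~\ref{l-weak}(b) gives $c_y\gtrsim\lambda^j$ on $L_j$. By (\ref{e-cost}) and (\ref{e-visits}) the expected cost is $\gtrsim\sqrt n\,(2^{j/2})^{2\alpha-1}$, where $2^{j/2}\asymp\min\{\sqrt n,1/\eps\}$. \qed

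\pf{Proof of Theorem \ref{t-phase}}
For $h\le\tau$ Lemma~\ref{l-crit} gives $s_h\asymp\varphi^h$. We show that for $h>\tau$
\begin{equation}\label{e-two}
s_h\asymp\varphi^\tau2^{(h-\tau)/2}\quad(\eps>\eps_c),\qquad
s_h\asymp\varphi^\tau\lambda^{h-\tau}\quad(\eps<\eps_c).
\end{equation}
In both cases we use (\ref{e-cost}) with $j=\tau$ together with Lemma~\ref{l-crit}.

Let $\eps>\eps_c$. Then $a_\tau\le\xi-1/10$ if $\tau$ is even, and $a_\tau\ge\xi+1/10$ if $\tau$ is odd. By (\ref{e-env}), Lemma~\ref{l-dyn}(b) applies at height $\tau$ to every input, which gives the upper bound. The all-one input and (\ref{e-visits}) give the lower bound.

Let $\eps<\eps_c$. The upper bound follows from (\ref{e-visits}). For the lower bound fix an absolute constant $0<\delta\le1/128$ with $K_0\delta^\gamma\le1/2$, and put $b=\tau+i_0(\delta)$. The all-one input has expected cost $\gtrsim\varphi^\tau$ at every height from $\tau$ on. This settles the case $h<b+2$. For $h\ge b+2$ we apply Proposition~\ref{p-hard}, taking for $w^0,w^1$ the constant inputs of height $b$. They are $\delta$-reliable by Lemma~\ref{l-dyn}(c), and we obtain $s_h\gtrsim\lambda^{h-b}\varphi^\tau\asymp\lambda^{h-\tau}\varphi^\tau$. This proves (\ref{e-two}).

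For $\eps\ne\eps_c$, Lemma~\ref{l-dyn}(a) gives $(\varphi/\lambda)^\tau\asymp\eta_0^{\nu_-}$ and $(\varphi/\sqrt2)^\tau\asymp\eta_0^{-\nu_+}$. Moreover $n^{\alpha_c-1}=\mu^{-h}$. So $\eta_0\le n^{\alpha_c-1}$ implies $h\le\tau+O(1)$, and $\eta_0\ge n^{\alpha_c-1}$ implies $h\ge\tau-O(1)$. When $|h-\tau|$ is bounded, both expressions in (\ref{e-two}) have order $\varphi^h$. The theorem follows. \qed

\pf{Proof of Theorem \ref{t-theta}}
Define
\[
\theta_h(\eps)=\max_v\frac{c_o}{\bar m_o}\le1,
\]
where the maximum is over the inputs of height $h$. By (\ref{e-cost}) and (\ref{e-def}) we have, for $j\le h$,
\begin{equation}\label{e-key}
\theta_j\bar m_o-c_o=\sum_{y\in L_j}\pi(y)\,(\theta_j\bar m_y-c_y)+\theta_jW_j ,
\end{equation}
and all terms on the right are nonnegative. Hence $\theta_h$ is nonincreasing in $h$. We define $\theta$ as its limit, and show below that this is the limit in the theorem.

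Each $\theta_h$ is continuous in $\eps$, so $\theta$ is upper semicontinuous. Noise of level $\eps'\in(\eps,1/2]$ is noise of level $\eps$ applied to a random input, and both $c_o$ and $\bar m_o$ are averages over that input. So $\theta_h$ and $\theta$ are nonincreasing in $\eps$. Since $\theta_h\asymp s_h/\lambda^h$, Theorem~\ref{t-phase} shows that $\theta=0$ on $[\eps_c,1/2]$ and that $\theta(\eps)\asymp(\eps_c-\eps)^{\nu_-}$ on $[0,\eps_c]$. For even $h$ we have $m_{h,1}\le m_{h,0}=\E C(v^\star)$ by (A), so
\begin{equation}\label{e-limsup}
\limsup_{k\to\infty}\frac{S_n(\eps)}{\E C(v^\star)}\le\theta(\eps).
\end{equation}
This proves the convergence for $\eps\ge\eps_c$.

{\it Convergence and continuity}: Let $\eps<\eps_c$, so that $\theta=\theta(\eps)>0$. Take an input of height $b+2$ that attains $\theta_{b+2}$, and let $b\to\infty$. For $j=b$ the left side of (\ref{e-key}) is $(\theta_b-\theta_{b+2})\bar m_o=o(\lambda^b)$. All visiting probabilities on the right are at least $1/4$. Therefore $c_y/\bar m_y\to\theta$ for the four grandchildren of the root, and $D_y\to0$ for the root and its children.

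One child $z$ of the root has $q_z\le\sqrt{D_o}\to0$. Label its children $y_0,y_1$ so that $q_{y_1}\le q_{y_0}$. Then
\[
q_{y_1}\le\sqrt{D_z}\to0,\qquad q_{y_0}\ge p_z-q_{y_1}\to1 .
\]
Let $w^t$ be the input below $y_t$. Its perturbed root has value $t$ with probability tending to one, and $\E C_\eps(w^t)/m_{b,t}\to\theta$.

Now let $\delta>0$ be small. Using also Lemma~\ref{l-dyn}(c), we can fix $b$ so large that $w^0$, $w^1$ and the constant inputs of height $b$ are $\delta/2$-reliable, and $\E C_\eps(w^t)>(\theta(\eps)-\delta)m_{b,t}$. These finitely many probabilities and expectations are continuous in the noise level. So for all $\eps'$ in a neighborhood of $\eps$ the four inputs are $\delta$-reliable and the two cost bounds persist. Since $\sum_t(M^H)_{0,t}m_{b,t}=m_{b+H,0}$, Proposition~\ref{p-hard} and (\ref{e-limsup}) give
\[
\theta(\eps')\ge\liminf_{k\to\infty}\frac{S_n(\eps')}{\E C(v^\star)}\ge(1-K_0\delta^\gamma)(\theta(\eps)-\delta).
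\]
Taking $\eps'=\eps$ and $\delta\to0$ proves the convergence. The same display shows that $\theta$ is lower semicontinuous at $\eps$. Where $\theta$ vanishes, lower semicontinuity is trivial. Hence $\theta$ is continuous.

{\it Small $\eps$}: For $0<\eps\le1/128$, Proposition~\ref{p-hard} with $b=0$, $w^t=t$ and $\delta=\eps$ gives $1-\theta(\eps)\le K_0\eps^\gamma$. For the reverse bound let $j$ be the largest integer with $\eps\lambda^j\le1$. Then $\eps2^{j/2}\asymp\eps^\gamma$. So for small $\eps$ we have $j\ge2$ and $\eps2^{j/2}\le1/16$.

Consider any perturbed input of height $j$. By (\ref{e-rec}) there is a node $y$, either the root or one of its children, with $p_y\ge1/2$. Let $z,z'$ be the children of $y$, with $q_z\le q_{z'}$. From $q_z+q_{z'}\ge p_y$ we get $q_{z'}\ge1/4$, so $D_y\ge q_z/4$. Let $i\in\{j-2,j-1\}$ be the height of $z$, let $v_z$ be the unperturbed input below $z$, and put $\sigma=2^{\lfloor i/2\rfloor}$.

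If $\Delta(v_z)\ge\sigma/8$, then (\ref{e-def}) and Lemma~\ref{l-weak}(b) give
\[
\Delta_o\ge\pi(z)\Delta_z\ge\sigma/64\ge\eps\sigma\lambda^j/64 .
\]
Otherwise $N(v_z)\ge\sigma/2$ by Lemma~\ref{l-weak}(a), so $q_z\ge\eps\sigma/16$ by Lemma~\ref{l-weak}(b). Then
\[
\Delta_o\ge\tfrac12\pi(y)D_y\,m_{i,1}\ge\eps\sigma m_{i,1}/256 .
\]
In both cases $\Delta_o\gtrsim\eps2^{j/2}\lambda^j\asymp\eps^\gamma\bar m_o$. Hence $1-\theta\ge1-\theta_j\gtrsim\eps^\gamma$. We have shown $1-\theta(\eps)\asymp\eps^\gamma$ for small $\eps>0$. The remaining values of $\eps$ are covered by $\theta(0)=1$ and monotonicity. \qed

\pf{Proof of Theorem \ref{t-law}}
Let $v_n$ be arbitrary inputs. Choose even integers $j=j(h)$ with $j\to\infty$ and $h-j\to\infty$. For $y\in L_j$ let $I_y$ indicate that $y$ is visited, let $t_y$ be its value, and let $C_y$ be the cost of evaluating its subtree. The last two are defined whether or not $y$ is visited. Let $C_y'$ be the cost of a run, with fresh coins, on an unperturbed reluctant input of height $j$ and root value $t_y$. Then
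\[
C_\eps(v_n)=\sum_{y\in L_j}I_yC_y,\qquad C':=\sum_{y\in L_j}I_yC_y'\preceq C(v^\star).
\]
The domination follows from (A), since $C'$ is the cost on the random input in which every subtree of height $j$ is replaced by a reluctant one of the same value.

Put $X_y=C_y-\theta_jC_y'$, with $\theta_j$ as in the preceding proof. Then $\E X_y=c_y-\theta_j\bar m_y\le0$, and $\E X_y^2\lesssim\lambda^{2j}$ by (A) and (B). Hence
\[
C_\eps(v_n)\le\theta_jC'+Y,\qquad Y=\sum_{y\in L_j}I_y(X_y-\E X_y).
\]
The pairs $(t_y,X_y)$, $y\in L_j$, are independent of each other and of the coins above $L_j$. Condition on these coins. They order $L_j$ linearly, and $I_y$ is a function of the values $t_z$ of the nodes $z$ that precede $y$. So $Y$ is a sum of martingale differences, and (\ref{e-visits}) gives
\[
\E Y^2\lesssim\lambda^{2j}\sum_{y\in L_j}\pi(y)\lesssim\lambda^{h+j}=o(n^{2\alpha}).
\]
For bounded nondecreasing Lipschitz functions $\psi$ we conclude, using (B), that
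\[
\E\psi\Big(\frac{C_\eps(v_n)}{n^\alpha}\Big)\le\E\psi\Big(\frac{\theta_jC(v^\star)}{n^\alpha}\Big)+o(1)\longrightarrow\E\psi(\theta C^\star).
\]
By (A) and (B), every moment of $C_\eps(v_n)/n^\alpha$ is bounded. So this sequence is tight, and each of its subsequential limits $X$ satisfies $X\preceq\theta C^\star$. As the $v_n$ were arbitrary, this proves the upper bound in (a).

Under the assumption of (b), Theorem~\ref{t-theta} and uniform integrability give $\E X=\theta\,\E C^\star$. Two stochastically ordered laws with the same finite mean coincide. This proves the convergence in distribution, and the moments converge because all of them are bounded. Finally, (b) applied to maximizers of the mean gives the lower bound in (a). \qed

\section{Other algorithms}
The three exponents do not depend on the use of Snir's algorithm. Consider randomized algorithms that return the correct root value on every input. They may depend on $\eps$ but not on $v$. Let $R_n(\eps)$ be the infimum, over these algorithms, of the maximum over $v$ of the expected number of leaves read on the perturbation of $v$. Clearly $R_n(\eps)\le S_n(\eps)$.

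\begin{theo}
For $0<\eps\le1/2$ with $\eps\ge\eps_c-n^{\alpha_c-1}$ we have $R_n(\eps)\asymp S_n(\eps)$. For each fixed $0<\eps<\eps_c$ there is a constant $c(\eps)>0$ such that
\[
R_n(\eps)\ge c(\eps)\,\frac{n^\alpha}{(\log n)^{2\alpha}} .
\]
\end{theo}

\pf{Proof} Tarsi (1983) proved that on a complete NAND tree with nondegenerate i.i.d.\ leaves, depth-first evaluation minimizes the expected cost among all correct deterministic algorithms. By averaging, randomized ones do no better. So on the perturbed all-one input every algorithm has expected cost at least $\prod_{j<h}(1+a_j)$, which is the cost of Snir's algorithm. In the stated range this input attains the order of $S_n(\eps)$, by Lemma~\ref{l-crit} and the proof of Theorem~\ref{t-phase}.

Now fix $\eps<\eps_c$. By Lemma~\ref{l-dyn}(c) and the bound $4e_{\ell+2}\le(4e_\ell)^2$ from (\ref{e-amp}), both constant inputs are $n^{-2}$-reliable at some height $b\le2\log_2\log_2n+O_\eps(1)$. We may assume that $n$ is large, so that $b\le h$. For an input $x$ of height $h-b$, let $v(x)$ arise by replacing each leaf with the constant input of height $b$ that has the same value.

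Given an algorithm $\mathcal A$ for height $h$, we evaluate $x$ as follows. First draw the noise for all $n$ leaves. If in some block of height $b$ it would change the root value of either constant input, read all of $x$. This event does not depend on $x$ and has probability at most $2/n$. Otherwise run $\mathcal A$ on the perturbation of $v(x)$, which then has the same root value as $x$. Each query of $\mathcal A$ needs at most one query to $x$.

This procedure is always correct, and its expected cost exceeds the smoothed cost of $\mathcal A$ by at most $2$. By Saks and Wigderson (1986), every zero-error algorithm for height $h-b$ has expected cost $\gtrsim\lambda^{h-b}$ on some input. Since $\lambda^b=O_\eps((\log n)^{2\alpha})$, the claim follows. \qed

For $0<\eps<\eps_c$ a logarithmic gap remains. Theorem~\ref{t-theta} shows that Snir's algorithm gains only a constant factor from the noise. We do not know whether another algorithm, for instance one that searches for the constant blocks of section 2, can achieve smoothed cost $o(n^\alpha)$.

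\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ali Khan, T. and Neininger, R. (2004) Probabilistic analysis for randomized game tree evaluation. \emph{Mathematics and Computer Science III}, 163--174, Birkh\"auser. arXiv:math/0405322.
\item Karp, R.~M. and Zhang, Y. (1995) Bounded branching process and AND/OR tree evaluation. \emph{Random Structures Algorithms} {\bf 7}, 97--116.
\item Larsson, U. and Babichenko, Y. (2019) Golden games. arXiv:1909.04231.
\item Moore, E.~F. and Shannon, C.~E. (1956) Reliable circuits using less reliable relays. \emph{J. Franklin Inst.} {\bf 262}, 191--208 and 281--297.
\item Pearl, J. (1980) Asymptotic properties of minimax trees and game-searching procedures. \emph{Artificial Intelligence} {\bf 14}, 113--138.
\item Saks, M. and Wigderson, A. (1986) Probabilistic Boolean decision trees and the complexity of evaluating game trees. \emph{Proc. 27th IEEE FOCS}, 29--38.
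\item Snir, M. (1985) Lower bounds on probabilistic linear decision trees. \emph{Theoret. Comput. Sci.} {\bf 38}, 69--82.
\item Spielman, D.~A. and Teng, S.-H. (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} {\bf 51}, 385--463.
\item Suzuki, T. (2017) Non-depth-first search against independent distributions on an AND-OR tree. arXiv:1709.07358.
\item Suzuki, T. and Niida, Y. (2015) Equilibrium points of an AND-OR tree: under constraints on probability. \emph{Ann. Pure Appl. Logic} {\bf 166}, 1150--1164.
\item Tarsi, M. (1983) Optimal search on some game trees. \emph{J. ACM} {\bf 30}, 389--396.
\item Valiant, L.~G. (1984) Short monotone formulae for the majority function. \emph{J. Algorithms} {\bf 5}, 363--366.
\end{list}

\end{document}
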